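# Gradient Equilibrium Allows Momentum and Little Else

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heavy ball and related momentum methods attain *gradient equilibrium*, a vanishing average gradient, on every sequence of restorative Lipschitz losses. We determine how far this guarantee extends. Consider any update rule, linear or not, in which past gradients have bounded total influence on later steps. We prove that it attains gradient equilibrium if and only if its steps sum, up to a bounded remainder, to a fixed symmetric positive definite matrix times the sum of the gradients. These rules all converge at the rate of gradient descent, and every other rule fails on some sequence of convex losses. For Adam, failure is not confined to the worst case: with quantile loss above the median, it undercovers on *every* bounded data sequence, and its coverage can fall to about one half. We also treat the standard preconditioner with unbounded memory. In dimension $d$, heavy ball with AdaGrad step sizes has worst-case error of exact order $\min\{1,T^{(d-3)/4}\}$.

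## 1 Introduction

Suppose an online method plays $\theta_t\in\mathbb R^d$ and then observes a (sub)gradient $g_t$ of a loss $\ell_t$ at $\theta_t$. Following Angelopoulos et al. (2025), it attains *gradient equilibrium* if

$$
\frac{S_T}{T}\to0,\qquad\text{where } S_T=\sum_{t=1}^Tg_t. \tag{GEQ}
$$

For quantile loss this is long-run coverage, and for squared loss it is long-run unbiasedness. A loss is *restorative* with radius $h$ if all its subgradients satisfy $g(\theta)^\top\theta\ge0$ whenever $\|\theta\|>h$. It is $L$-Lipschitz if they have norm at most $L$. Norms are Euclidean unless marked otherwise. On such losses, gradient descent with a constant step size has error $\|S_T\|/T=O(1/T)$ for $d=1$ and $O(1/\sqrt T)$ for $d\ge2$.

Romano, Zaffran, and Tibshirani (2026) proved the same rates for a class of linear momentum methods, which can produce much smoother paths. Their proof shows that the iterates stay near an auxiliary sequence that takes plain gradient steps. They propose extending the theory to methods that combine momentum with adaptive preconditioning, such as Adam (Kingma and Ba, 2015).

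We prove a converse to their result. In a broad class of nonlinear methods that includes Adam, the existence of such an auxiliary sequence is necessary for (GEQ). A method may delay and redistribute its steps, and it may use a fixed symmetric preconditioner. It has no other freedom.

**Contributions summary.**

- We define methods of *bounded influence*, a nonlinear version of the momentum class of Romano et al. (Section 2).
- We characterize those that attain (GEQ), for constant or decaying step sizes, and give an exact formula for the worst bias along bounded trajectories (Section 3.2).
- We show that Adam with $\beta_1\le\beta_2$ undercovers on every bounded sequence, and we find its worst coverage exactly (Section 3.3).
- We find the exact order of the worst-case error of heavy ball with AdaGrad step sizes, whose influence is unbounded (Section 4).

**Related work.** Gradient equilibrium grew out of online conformal prediction (Gibbs and Candès, 2021; Angelopoulos et al., 2023). Lee et al. (2026) use Blackwell approachability to characterize the *problems* on which it can be attained, and Zhang et al. (2026) study constrained problems. We know of no earlier characterization of the *methods* that attain it.

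Reddi et al. (2018) showed that rare large gradients can give Adam linear regret; see also Heilman and Mohanty (2026). The resulting bias has been studied in stochastic models by Dereich and Jentzen (2024), Kar (2026), and An and Huo (2026). It is therefore expected that Adam fails on some sequence. Our results cover all rules of bounded influence and, for Adam, all bounded data sequences. Orabona and Pál (2018) showed that mirror descent with adaptive step sizes can have superlinear regret on unbounded domains. The normalization in our AdaGrad upper bound follows the approach of Traoré and Pauwels (2021) and Liu et al. (2023).

Our main theorem is modeled on the theorem of Livšic (1971), by which a Hölder function that sums to zero over every periodic orbit of a transitive hyperbolic system must telescope. We also borrow the limiting argument of Hyers (1941) and the multiplier idea of Zames and Falb (1968). All proofs are self-contained.

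## 2 Methods of bounded influence

Let $G$ be the set of possible gradients. Unless stated otherwise, it is the closed ball of radius $L$ in $\mathbb R^d$. A *word* $w=(w_1,\dots,w_n)$ is a finite sequence in $G$, of length $|w|=n$. We write $uw$ for concatenation and $w^k$ for repetition. A *rule* is a map $F$ from nonempty words to $\mathbb R^d$. Given $\theta_1$, it defines the method

$$
\theta_{t+1}=\theta_t-\eta_tF(g_1,\dots,g_t). \tag{1}
$$

The total gradient and total step of a word are

$$
S(w)=\sum_{k=1}^{|w|}w_k,\qquad \Phi(w)=\sum_{k=1}^{|w|}F(w_1,\dots,w_k).
$$

We abbreviate $\Phi_t=\Phi(g_1,\dots,g_t)$, with $\Phi_0=0$.

**Assumption 2.1 (Bounded influence).** There is $\delta<\infty$ such that $\|\Phi(uw)-\Phi(u)-\Phi(w)\|\le\delta$ for all words $u,w$.

Thus having seen $u$ changes the net response to any continuation by at most $\delta$. We assume neither linearity nor continuity.

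**Assumption 2.2.** The step sizes are positive and nonincreasing, and $r_T:=(T\eta_T)^{-1}\big(\sum_{t\le T}\eta_t^2\big)^{1/2}\to0$.

This implies $T\eta_T\to\infty$. It holds for $\eta_t=\eta t^{-a}$ with $0\le a<1$.

**Linear momentum.** Let $F(g_1,\dots,g_t)=\sum_{k\le t}\gamma_{t-k}g_k$. Then Assumption 2.1 holds with $\delta=L\sum_jj|\gamma_j|$ whenever this is finite. For nonnegative weights, this is Assumption 3.1 of Romano et al. in the time-invariant case. It covers heavy ball and Nesterov momentum with constant step size.

**Adam.** Here $F=\hat m_t/(\sqrt{\hat v_t}+\varepsilon)$ coordinatewise, with $\varepsilon>0$. The vectors $\hat m_t$ and $\hat v_t$ are the averages of $g_k$ and $g_k^2$ over $k\le t$, with weights proportional to $\beta_1^{t-k}$ and $\beta_2^{t-k}$, where $\beta_1,\beta_2\in[0,1)$. After $n$ letters of $w$, a prefix $u$ has weight at most $\max(\beta_1,\beta_2)^n$ in either average. Since $F$ is a Hölder function of the averages, the effect of $u$ on the steps is summable, and Assumption 2.1 holds. The same argument covers any Hölder function of finitely many exponential averages of bounded statistics of the gradients.

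**Error feedback.** Let $a_t$ be the step proposed by an arbitrary rule. Starting from $U_0=0$, let $U_t$ be the projection of $U_{t-1}+a_t-g_t$ onto the ball of radius $R$, and set $F=g_t+U_t-U_{t-1}$. This variant of error feedback (Karimireddy et al., 2019) follows the proposals while their accumulated discrepancy from the gradients is at most $R$. Since $\|\Phi-S\|\le R$, Assumption 2.1 holds with $\delta=3R$.

## 3 Characterizing gradient equilibrium

Proofs of all results are in the appendices.

### 3.1 Preliminaries

Our methods are deterministic, so a gradient sequence determines a trajectory. The first lemma turns such a pair into a fixed sequence of losses.

**Lemma 3.1.** *Suppose $\|g_t\|\le L$ for all $t$, and $g_t^\top\theta_t\ge0$ whenever $\|\theta_t\|>h$. Then there are convex $L$-Lipschitz losses $\ell_t$, restorative with radius $h+1$, such that $g_t\in\partial\ell_t(\theta_t)$.*

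Under Assumption 2.1, each word has a *drift* $\bar\Phi(w)=\lim_n\Phi(w^n)/n$. The limit exists by Fekete's lemma, applied to each coordinate. Dividing $\|\Phi(w^{nk})-k\Phi(w^n)\|\le k\delta$ by $k$ and letting $k\to\infty$ gives

$$
\|\Phi(w^n)-n\bar\Phi(w)\|\le\delta\qquad\text{for all } n\ge0. \tag{2}
$$

Call a rule *steerable* if every vector in $\mathbb R^d$ is a finite nonnegative combination of drifts. For such a rule, any mixture of words with zero net drift can be imitated on a bounded trajectory.

**Lemma 3.2.** *Let $F$ be steerable, under Assumptions 2.1 and 2.2. Let words $w_1,\dots,w_m$ and weights $\lambda_k\ge0$ satisfy $\sum_k\lambda_k\bar\Phi(w_k)=0$ and $\sum_k\lambda_k|w_k|=1$. Put $\gamma=\sum_k\lambda_kS(w_k)$. For every $\zeta>0$, some gradient sequence in $G$ has bounded iterates and $\limsup_T\|S_T/T-\gamma\|\le\zeta$.*

### 3.2 Main results

**Theorem 3.3.** *Consider (1) with any initialization, under Assumptions 2.1 and 2.2. The following are equivalent.*

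*(i) The method attains (GEQ) on every sequence of convex $L$-Lipschitz losses that are restorative with a common radius.*

*(ii) There is a symmetric positive definite matrix $P$ such that $\sup_w\|\Phi(w)-PS(w)\|<\infty$.*

*(iii) For each $h$ there is $C$ such that, on all sequences of $L$-Lipschitz losses restorative with radius $h$, and for all $T$,*

$$
\frac{\|S_T\|}{T}\le\begin{cases}C/(T\eta_T),&d=1,\\ Cr_T,&d\ge2.\end{cases}
$$

Condition (ii) says that $F=Pg_t+U_t-U_{t-1}$ with $U_t$ uniformly bounded. For constant $\eta$, the sequence $\xi_t=\theta_t+\eta U_{t-1}$ then satisfies $\xi_{t+1}=\xi_t-\eta Pg_t$. This is the auxiliary sequence of Romano et al., with a preconditioner. The implication (ii)$\Rightarrow$(iii) extends their argument to signed weights and to nonlinear rules such as error feedback. The main content is (i)$\Rightarrow$(ii).

For constant step sizes, the theorem leaves no intermediate rates. Either (GEQ) fails, or the error is $O(1/T)$ for $d=1$ and $O(1/\sqrt T)$ for $d\ge2$. Moreover, (ii) does not involve the step sizes, so no schedule satisfying Assumption 2.2 repairs a failing rule.

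Condition (ii) forces $\bar\Phi(w)=PS(w)$ for every word. In particular, the steady response to a constant gradient must be linear in that gradient. This excludes Adam and RMSProp for all hyperparameters, as well as sign descent, normalized gradient descent, and clipping at any level below $L$. Linearity alone is not enough: $F=Pg_t$ fails for every nonsymmetric $P$, however close to the identity.

*Remark.* The counterexamples use a radius that is large relative to the step size. When $\theta_1=0$, scaling all step sizes scales the trajectory. Hence, at any fixed radius $h>0$, a rule violating (ii) fails for all sufficiently small multiples of the schedule.

The characterization also holds when we ask only for coverage. For quantile loss at level $\tau\in(0,1)$ with response $y_t$, the gradient is $g_t=\mathbb I\{y_t\le\theta_t\}-\tau$.

**Corollary 3.4.** *Let $d=1$ and $G=\{1-\tau,-\tau\}$, under Assumptions 2.1 and 2.2. Then $\frac1T\sum_{t\le T}\mathbb I\{y_t\le\theta_t\}\to\tau$ for every bounded sequence $(y_t)$ if and only if $\sup_w|\Phi(w)-\rho S(w)|<\infty$ for some $\rho>0$.*

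So, up to a bounded remainder, quantile tracking (Angelopoulos et al., 2023) is the only valid rule of this kind. For other rules, we can identify the size of the bias.

**Proposition 3.5.** *Let $F$ be steerable, under Assumptions 2.1 and 2.2, and let $a\in\mathbb R^d$. The supremum of $\limsup_Ta^\top S_T/T$ over gradient sequences with bounded iterates equals*

$$
\min_{v\in\mathbb R^d}\ \sup_{|w|\ge1}\ \frac{a^\top S(w)-v^\top\bar\Phi(w)}{|w|}.
$$

Each such gradient sequence arises from restorative convex losses, by Lemma 3.1. It also arises from squared losses with bounded responses $y_t=\theta_t-g_t$, so the same bias occurs in debiasing problems.

### 3.3 Adam

Fix $\tau\in(1/2,1)$. Let $\alpha=1-\tau$ be the nominal miscoverage, and let $\mathrm{err}_t=\mathbb I\{y_t>\theta_t\}$. Quantile gradients never vanish, so here we also allow $\varepsilon=0$. Define

$$
\alpha^*=\frac{a_0}{a_0+a_1},\qquad\text{where } a_0=\frac{\alpha}{\alpha+\varepsilon},\quad a_1=\frac{\tau}{\tau+\varepsilon}.
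$$

**Theorem 3.6.** *Run Adam on quantile loss with $0\le\beta_1\le\beta_2<1$, under Assumption 2.2. There is $c>0$, depending only on $\alpha,\beta_2,\varepsilon$, such that for every initialization and every bounded sequence $(y_t)$,*

$$
\alpha+c\le\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\mathrm{err}_t\le\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathrm{err}_t\le\alpha^*.
$$

*For every $\zeta>0$, some bounded sequence makes the lower limit at least $\alpha^*-\zeta$.*

The lower bound applies to constant, i.i.d., and adversarial data alike. Our constant $c$ is of order $(1-\beta_2)^2$, so the unavoidable gap is tiny at default settings. The worst case does not depend on $\beta_1$ or $\beta_2$. When $\varepsilon=0$ we have $\alpha^*=1/2$, whether the nominal coverage is 90% or 99.9%.

## 4 Beyond bounded influence

A preconditioner can escape Theorem 3.3 by never forgetting. The standard example is AdaGrad (Duchi et al., 2011). We insert its step sizes into the heavy ball update of Romano et al.:

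$$
D_{t,i}=\Big(\varepsilon^2+\sum_{k\le t}g_{k,i}^2\Big)^{1/2},\qquad
\theta_{t+1,i}=\theta_{t,i}+\beta(\theta_{t,i}-\theta_{t-1,i})-\eta(1-\beta)\frac{g_{t,i}}{D_{t,i}}. \tag{3}
$$

Here $\theta_0=\theta_1=0$, $\eta,\varepsilon>0$, and $\beta\in[0,1)$. Let $\mathcal E_T$ be the supremum of $\|S_T\|/T$ over $L$-Lipschitz losses that are restorative with radius $h$.

**Theorem 4.1.** *Let $h\ge7\eta/(1-\beta)$. There are $c,C>0$, independent of $T$, such that for all large $T$,*

$$
c\min\{1,T^{(d-3)/4}\}\le\mathcal E_T\le C\min\{1,T^{(d-3)/4}\}.
$$

*The lower bound uses only convex losses, and the upper bound holds for every $h$.*

The error is of order $T^{-1/2}$ on the line and $T^{-1/4}$ in the plane. For $d\ge3$, no vanishing worst-case bound exists. By comparison, gradient descent with the nonadaptive schedule $\eta/\sqrt t$ has error $O(\sqrt{\log T/T})$ in every dimension, by Theorem 3.3.

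The lower bound uses each spare coordinate as a lever. While its accumulator is small, that coordinate can be pushed far out without violating restorativity. Oscillating gradients then enlarge its accumulator, which lets it push the first coordinate out to a comparable distance. Each lever gains a factor of order $T^{1/4}$.

## 5 Discussion

Among rules of bounded influence, gradient equilibrium fixes the long-run motion of the iterates. With constant step size $\eta$, the displacement over any window is $-\eta P$ times the gradient sum over that window, up to an error of at most $2\eta\delta$. Smoothing the path, as momentum does, is possible within this tolerance. Persistently adapting the preconditioner is not.

Our characterization covers deterministic rules whose steps depend on the gradients alone. It does not cover randomization or explicit dependence on $\theta_t$, as in mirror descent. Preconditioners that converge, such as that of AMSGrad (Reddi et al., 2018), fall outside both Theorem 3.3 and Theorem 4.1. Extending the characterization to these methods remains open.

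## References

- An, S. and Huo, X. (2026). Adaptive optimizers can get a policy ranking wrong. arXiv:2611.01216.
- Angelopoulos, A. N., Candès, E. J., and Tibshirani, R. J. (2023). Conformal PID control for time series prediction. *NeurIPS*.
- Angelopoulos, A. N., Jordan, M. I., and Tibshirani, R. J. (2025). Gradient equilibrium in online learning: theory and applications. *JMLR*.
- Dereich, S. and Jentzen, A. (2024). Convergence rates for the Adam optimizer. arXiv preprint.
- Duchi, J., Hazan, E., and Singer, Y. (2011). Adaptive subgradient methods for online learning and stochastic optimization. *JMLR*.
- Gibbs, I. and Candès, E. J. (2021). Adaptive conformal inference under distribution shift. *NeurIPS*.
- Heilman, S. and Mohanty, S. (2026). On the convergence of Adam, revisited. arXiv:2607.03519.
- Hyers, D. H. (1941). On the stability of the linear functional equation. *PNAS*.
- Kar, S. (2026). Why adaptive optimizers underestimate rare tokens. arXiv:2609.37535.
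- Karimireddy, S. P., Rebjock, Q., Stich, S., and Jaggi, M. (2019). Error feedback fixes SignSGD and other gradient compression schemes. *ICML*.
- Kingma, D. P. and Ba, J. (2015). Adam: a method for stochastic optimization. *ICLR*.
- Lee, B. W., Haghtalab, N., Jordan, M. I., and Tibshirani, R. J. (2026). Blackwell approachability and gradient equilibrium are equivalent. *COLT*.
- Liu, Z., Nguyen, T. D., Ene, A., and Nguyen, H. L. (2023). On the convergence of AdaGrad(Norm) on $\mathbb R^d$. *ICLR*.
- Livšic, A. N. (1971). Homology properties of Y-systems. *Mathematical Notes*.
- Orabona, F. and Pál, D. (2018). Scale-free online learning. *Theoretical Computer Science*.
- Reddi, S. J., Kale, S., and Kumar, S. (2018). On the convergence of Adam and beyond. *ICLR*.
- Romano, J. V., Zaffran, M., and Tibshirani, R. J. (2026). Momentum smooths the path to gradient equilibrium. arXiv:2611.40286.
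- Sebbouh, O., Gower, R. M., and Defazio, A. (2021). Almost sure convergence rates for stochastic gradient descent and stochastic heavy ball. *COLT*.
- Traoré, C. and Pauwels, E. (2021). Sequential convergence of AdaGrad algorithm for smooth convex optimization. *Operations Research Letters*.
- Zames, G. and Falb, P. L. (1968). Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM Journal on Control*.
- Zhang, K., Zhang, L., Pang, Y., Wen, Y., Deng, Z., and Han, Y. (2026). Constrained gradient equilibrium. arXiv:2610.33985.

## A Proofs for Section 3

### A.1 Summation by parts

Let $(\eta_t)$ be positive and nonincreasing. Let $x_0=0$, and put $b_T=\sum_{t\le T}\eta_t(x_t-x_{t-1})$. Then

$$
b_T=\eta_Tx_T+\sum_{t<T}(\eta_t-\eta_{t+1})x_t,\qquad \|x_T\|\le\frac2{\eta_T}\max_{t\le T}\|b_t\|. \tag{4}
$$

The inequality follows from $x_T=b_T/\eta_T-\sum_{t<T}(\eta_{t+1}^{-1}-\eta_t^{-1})b_t$. The weights in the identity are nonnegative and sum to $\eta_1$. Taking $x_t=\Phi_t$ therefore gives

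$$
\theta_{T+1}\in\theta_1-\eta_1\operatorname{conv}\{\Phi_1,\dots,\Phi_T\}. \tag{5}
$$

### A.2 Proof of Lemma 3.1

If $\|\theta_t\|>h$ or $g_t=0$, take $\ell_t(x)=\max\{g_t^\top x,0\}$. It has $g_t$ as a subgradient at $\theta_t$, and every subgradient at $x$ has nonnegative inner product with $x$.

Otherwise take $\ell_t(x)=\|g_t\|\,\|x-y\|$ with $y=\theta_t-g_t/\|g_t\|$. Its gradient at $\theta_t$ is $g_t$. Since $\|y\|\le h+1$, we have $(x-y)^\top x>0$ whenever $\|x\|>h+1$. ∎

### A.3 Proof of Lemma 3.2

For $r\ge0$, let $W(r)=w_1^{\lfloor r\lambda_1\rfloor}\cdots w_m^{\lfloor r\lambda_m\rfloor}$. By Assumption 2.1 and (2), uniformly in $r$,

$$
\Phi(W(r))=O(1),\qquad S(W(r))=r\gamma+O(1),\qquad |W(r)|=r+O(1).
$$

Write each signed basis vector $\pm e_i$ as a nonnegative combination of drifts. Apply the same construction to these combinations and concatenate the results. This gives a constant $C$ and, for every $z\in\mathbb R^d$, a word $R(z)$ of length at most $C\|z\|$ with $\|\Phi(R(z))-z\|\le C$. All these words use letters from one finite set.

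Fix a large $r$ and build the sequence in cycles. If the history so far is $u$, append $W(r)$ and then the correction $R(-\Phi(uW(r)))$.

Each cycle ends with $\|\Phi_t\|\le C+\delta$. Hence $\|\Phi(uW(r))\|$, and with it the length of the correction, is bounded independently of $r$ and of the cycle. Each cycle thus has length $r+O(1)$ and gradient sum $r\gamma+O(1)$. It follows that $\limsup_T\|S_T/T-\gamma\|=O(1/r)$.

For fixed $r$, only finitely many words can occur as an initial part of a cycle. So $(\Phi_t)$ is bounded by Assumption 2.1, and $(\theta_t)$ is bounded by (5). ∎

### A.4 Proof of Theorem 3.3

The implication (iii)$\Rightarrow$(i) is immediate from Assumption 2.2.

**Proof that (i) implies (ii).** Put $c_0=\|\theta_1\|+\eta_1\delta$. By Lemma 3.1, (i) forces $S_T=o(T)$ along any gradient sequence in $G$ for which $g_t^\top\theta_t\ge0$ outside some ball.

*Step 1: the rule is steerable.* If not, the convex cone generated by the drifts lies in a half-space. So there is a unit vector $a$ with $a^\top\bar\Phi(w)\le0$ for all $w$. By (2) and (5), $a^\top\theta_t\ge-c_0$ along every gradient sequence. Choose

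$$
g_t=\frac L2\Big(a+\frac{\theta_t}{2\|\theta_t\|}\Big),
$$

omitting the second term when $\theta_t=0$. Then $g_t^\top\theta_t>0$ whenever $\|\theta_t\|>2c_0$. But $a^\top g_t\ge L/4$ for all $t$, contradicting (i).

*Step 2: zero net drift implies zero net gradient.* Suppose $\sum_k\lambda_k\bar\Phi(w_k)=0$ with $\lambda_k\ge0$, but $\sum_k\lambda_kS(w_k)\ne0$. After normalizing the weights, Lemma 3.2 gives a bounded trajectory on which $S_T/T$ does not tend to zero. This contradicts (i).

*Step 3: the drift is linear in the gradient sum.* Given $z\in\mathbb R^d$, write $z=\sum_k\lambda_k\bar\Phi(w_k)$ with $\lambda_k\ge0$, and set $Qz=\sum_k\lambda_kS(w_k)$.

Add a fixed representation of $-z$ and apply Step 2. This shows that $Qz$ does not depend on the representation of $z$, and that $Q(-z)=-Qz$. The map $Q$ is additive and positively homogeneous, so it is linear. It satisfies $Q\bar\Phi(w)=S(w)$, so its range contains $G$ and it is invertible. With $P=Q^{-1}$, (2) gives $\|\Phi(w)-PS(w)\|\le\delta$ for all $w$.

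*Step 4: $P$ is symmetric positive definite.* Suppose not. We first find a matrix $A$ such that $A+A^\top$ is positive definite and $B=-PA$ has an eigenvalue $\mu$ with $\operatorname{Re}\mu>0$.

If $P$ is symmetric, it is invertible and so has a negative eigenvalue; take $A=I$. Otherwise let $J=P-P^\top\ne0$ and $A=J+sI$. Then $\operatorname{tr}B=\frac12\|J\|_F^2-s\operatorname{tr}P$, which is positive for small $s>0$.

Let $E$ be a real invariant line or plane of $B$ corresponding to $\mu$. Identify it with $\mathbb R$ or $\mathbb C$ so that $B$ acts as multiplication by $\mu$, and write $\|\cdot\|_*$ for the modulus. Choose $c>0$ such that $\|cAz\|\le L$ for all $z\in E$ with $\|z\|_*=1$. Starting from $z_1=0$, set

$$
g_t=cA\hat z_t,\qquad z_{t+1}=z_t-\eta_tPg_t=(\|z_t\|_*I+c\eta_tB)\hat z_t.
$$

Here $\hat z_t=z_t/\|z_t\|_*$ for $t\ge2$, and $\hat z_1\in E$ is any vector of modulus one. Then $z_t\in E$ and

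$$
\|z_{t+1}\|_*=\big|\|z_t\|_*+c\eta_t\mu\big|\ge\|z_t\|_*+c\eta_t\operatorname{Re}\mu. \tag{6}
$$

Since $\sum_t\eta_t=\infty$, we have $\|z_t\|_*\to\infty$. Applying (4) to $x_t=\Phi_t-PS_t$ gives $\|\theta_t-z_t\|\le c_0$. Therefore

$$
g_t^\top\theta_t\ge c\|z_t\|_*\,\hat z_t^\top A\hat z_t-Lc_0\to\infty.
$$

The finitely many iterates with $g_t^\top\theta_t\le0$ lie in some ball, so (i) gives $S_t=o(t)$.

Now use the identity in (4) with $x_t=S_t$ and with $x_t=t$. Comparing the two gives $\sum_{t\le T}\eta_tg_t=o(\sum_{t\le T}\eta_t)$. Thus $z_{T+1}=o(\sum_{t\le T}\eta_t)$, which contradicts (6).

**Proof that (ii) implies (iii).** Condition (ii) gives $\bar\Phi=PS$. By (2), $U_t=\Phi_t-PS_t$ has norm at most $\delta$. The sequence $\xi_t=\theta_t+\eta_tU_{t-1}$ satisfies

$$
\xi_{t+1}=(\xi_t-\eta_tPg_t)-(\eta_t-\eta_{t+1})U_t. \tag{7}
$$

Write $\|x\|_P^2=x^\top P^{-1}x$, and let $C$ denote large constants independent of $t$ and of the losses.

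If $\|\theta_t\|\le h$, then $\|\xi_t-\eta_tPg_t\|_P^2\le C$. Otherwise restorativity gives $g_t^\top\xi_t\ge-\eta_tL\delta$, so

$$
\|\xi_t-\eta_tPg_t\|_P^2=\|\xi_t\|_P^2-2\eta_tg_t^\top\xi_t+\eta_t^2g_t^\top Pg_t\le\|\xi_t\|_P^2+C\eta_t^2.
$$

For $x,y,z\ge0$ we have $\sqrt{(x+y)^2+z}\le\sqrt{x^2+z}+y$. Induction therefore yields

$$
\|\xi_{T+1}\|_P\le\Big(C+C\sum_{t\le T}\eta_t^2\Big)^{1/2}+C(\eta_1-\eta_{T+1}).
$$

When $d=1$ we can do better. If $|\xi_t|>h+\eta_1(\delta+PL)$, then $|\theta_t|>h$ and $\theta_t$ has the sign of $\xi_t$. Hence $|\xi_t-\eta_tPg_t|\le|\xi_t|$. In all cases $|\xi_{t+1}|\le\max\{|\xi_t|,C\}+\delta(\eta_t-\eta_{t+1})$, so $(\xi_t)$ is uniformly bounded.

Summing (7) gives $\|P\sum_{t\le T}\eta_tg_t\|\le\|\xi_1\|+\|\xi_{T+1}\|+\eta_1\delta$. The inequality in (4), with $x_t=S_t$, now gives (iii). ∎

### A.5 Proof of Corollary 3.4

Quantile losses with bounded responses are Lipschitz and restorative with a common radius. The proof that (ii) implies (iii) applies unchanged and gives sufficiency.

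For necessity, suppose first that all drifts are nonpositive. Then $\theta_t\ge-c_0$ always, and the responses $y_t=-c_0-1$ give coverage one. Similarly, if all drifts are nonnegative, then $y_t=c_0+1$ gives coverage zero. So the rule is steerable.

Any gradient sequence with bounded iterates is realized by bounded responses $y_t=\theta_t\pm1$. Steps 2 and 3 therefore give $|\Phi-\rho S|\le\delta$ for some $\rho\ne0$.

If $\rho<0$, take $y_t=-c_0-1$. By induction and (5), we have $\theta_t\ge-c_0$, $g_t=1-\tau$, and $\Phi_t\le\delta$ for all $t$. Coverage is again one, a contradiction. ∎

### A.6 Proof of Proposition 3.5

Let $H(v)$ denote the inner supremum. By (2), $a^\top S_T\le TH(v)+\|v\|(\|\Phi_T\|+\delta)$. If the iterates are bounded, (4) gives $\Phi_T=O(1/\eta_T)=o(T)$. So the upper limit is at most $H(v)$ for every $v$.

Conversely, let $\mathcal K$ be the convex hull of the points $(\bar\Phi(w),a^\top S(w))/|w|$, and put $\psi(z)=\sup\{s:(z,s)\in\mathcal K\}$. This function is concave and bounded on its domain. By steerability, zero is an interior point of the domain. So $\psi$ has a supergradient $v$ at zero, and this $v$ satisfies $H(v)\le\psi(0)$. Lemma 3.2 gives bounded trajectories whose upper limit is at least $\psi(0)-\zeta$, for any $\zeta>0$. ∎

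### A.7 Proof of Theorem 3.6

We have $g_t=\alpha-\mathrm{err}_t$ and $g_t^2=\alpha^2+(1-2\alpha)\mathrm{err}_t$. Let $\hat p_t$ and $\hat q_t$ be the normalized exponential averages of the errors, with parameters $\beta_1$ and $\beta_2$. Then

$$
\theta_{t+1}=\theta_t+\eta_ts_t,\qquad s_t=(\hat p_t-\alpha)f(\hat q_t),\qquad f(q)=\frac1{\sqrt{\alpha^2+(1-2\alpha)q}+\varepsilon}.
$$

On $[0,1]$, the function $f$ is smooth and positive, with $f'\le-\kappa$ for some $\kappa>0$. In particular, Assumption 2.1 holds even when $\varepsilon=0$.

*The steps average to zero.* Let $|y_t|\le b$, and choose $n$ with $\beta_1^n<\alpha$. After $n$ consecutive rounds with $\theta_t>b$, we have $\hat p_t<\alpha$ and $s_t<0$. After $n$ consecutive rounds with $\theta_t<-b$, we have $\hat p_t>1-\alpha$ and $s_t>0$. The steps are bounded, so the iterates are bounded. By (4),

$$
\sum_{t\le T}s_t=o(T). \tag{8}
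$$

*Lower bound.* Let $p_t=\beta_1p_{t-1}+(1-\beta_1)\mathrm{err}_t$ and $q_t=\beta_2q_{t-1}+(1-\beta_2)\mathrm{err}_t$, both zero for $t\le0$. They differ from $\hat p_t$ and $\hat q_t$ by at most $\beta_2^t$. Substituting them in (8) changes the sum by $O(1)$.

For $j\ge1$, put $c_j=(1-\beta_1)(\beta_2-\beta_1)\beta_1^{j-1}/(1-\beta_2)$, which is nonnegative. The identity of generating functions

$$
\frac{(1-\beta_1)(1-\beta_2z)}{(1-\beta_2)(1-\beta_1z)}=1+\sum_{j\ge1}c_j(1-z^j)
$$

shows that $p_t=q_t+\sum_jc_j(q_t-q_{t-j})$.

The function $W(q)=\int_0^qf$ is concave, so $f(q_t)(q_t-q_{t-j})\le W(q_t)-W(q_{t-j})$. Summed over $t\le T$, the right side is at most $jf(0)$. Since $\sum_jjc_j<\infty$, we obtain

$$
\sum_{t\le T}s_t\le\sum_{t\le T}(q_t-\alpha)f(q_t)+O(1)\le f(\alpha)\sum_{t\le T}(q_t-\alpha)-\kappa\sum_{t\le T}(q_t-\alpha)^2+O(1).
$$

The errors are binary, so $|\mathrm{err}_t-\alpha|\ge\alpha$. Also $(1-\beta_2)(\mathrm{err}_t-\alpha)=(q_t-\alpha)-\beta_2(q_{t-1}-\alpha)$. The triangle inequality in $\mathbb R^T$ gives

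$$
(1-\beta_2)\alpha\sqrt T\le2\Big(\sum_{t\le T}(q_t-\alpha)^2\Big)^{1/2}+1.
$$

Finally, $\sum_{t\le T}q_t=\sum_{t\le T}\mathrm{err}_t+O(1)$. Together with (8), these estimates prove the lower bound with $c=\kappa\alpha^2(1-\beta_2)^2/(4f(\alpha))$.

*Upper bound.* Since $f(1)\le f\le f(0)$,

$$
s_t=\hat p_t\tau f(\hat q_t)-(1-\hat p_t)\alpha f(\hat q_t)\ge a_1\hat p_t-a_0(1-\hat p_t).
$$

Sum over $t$, and use (8) and $\sum_{t\le T}\hat p_t=\sum_{t\le T}\mathrm{err}_t+O(1)$.

*Sharpness.* The one-letter words $\alpha$ and $-\tau$ have drifts $a_0$ and $-a_1$, so the rule is steerable. The weights $1-\alpha^*$ and $\alpha^*$ give zero net drift and net gradient $\alpha-\alpha^*$. Apply Lemma 3.2, and realize the resulting gradients by $y_t=\theta_t\pm1$. ∎

## B Proofs for Section 4

### B.1 Auxiliary iterates

After rescaling the gradients, $\varepsilon$, and the iterates, we may take $L=\eta=1$. Constants may depend on $d,\beta,\varepsilon,h$. Let $\Lambda=1/(1-\beta)$. As in Sebbouh et al. (2021), put $\xi_t=\Lambda(\theta_t-\beta\theta_{t-1})$. With coordinatewise division, (3) gives

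$$
\xi_{t+1}=\xi_t-\frac{g_t}{D_t},\qquad\theta_t=\beta\theta_{t-1}+(1-\beta)\xi_t,\qquad\theta_t-\xi_t=\sum_{k=1}^{t-1}\beta^k\frac{g_{t-k}}{D_{t-k}}. \tag{9}
$$

Since $|g_{t,i}|\le D_{t,i}$, we have $|\theta_{t,i}-\xi_{t,i}|\le\Lambda-1$. The increments of $\theta$ are exponential averages of those of $\xi$. Jensen's inequality and $1-x\le-\log x$ therefore give

$$
\sum_{t\le T}(\theta_{t+1,i}-\theta_{t,i})^2\le\sum_{t\le T}\frac{g_{t,i}^2}{D_{t,i}^2}\le2\log\frac{D_{T,i}}\varepsilon. \tag{10}
$$

### B.2 Proof of the upper bound in Theorem 4.1

Define

$$
\Pi_t=\prod_iD_{t,i},\qquad m_t=\max_iD_{t,i},\qquad q_t=\sum_i\frac{g_{t,i}^2}{D_{t,i}}\le\sqrt d,\qquad Z_t=\frac{\sum_iD_{t-1,i}\xi_{t,i}^2}{\Pi_{t-1}}.
$$

We show that $Z_t$ is uniformly bounded.

*One step.* Fix $t$ and drop it from $g_t,\xi_t,D_t$. Put $V=\sum_iD_i\xi_i^2$ and $K=\sum_{i\ne j}D_j\xi_j^2g_i^2/D_i$, where the second sum is over ordered pairs. We have $D_i/D_{t-1,i}=(1-g_i^2/D_i^2)^{-1/2}\ge1+g_i^2/(2D_i^2)$, so

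$$
\Pi_tZ_t=\sum_jD_j\xi_j^2\prod_{i\ne j}\frac{D_i}{D_{t-1,i}}\ge V+\frac K{2m_t}.
$$

By (9), $\Pi_tZ_{t+1}=V-2g^\top\xi+q_t$. Hence

$$
\Pi_t(Z_{t+1}-Z_t)\le q_t-2g^\top\xi-\frac K{2m_t}. \tag{11}
$$

Next, $2|\xi_ig_i\xi_jg_j|\le\xi_j^2g_i^2D_j/D_i+\xi_i^2g_j^2D_i/D_j$. Expanding $(g^\top\xi)^2$ thus gives $\sum_i\xi_i^2g_i^2\le(g^\top\xi)^2+K$, and so

$$
Vq_t=K+\sum_i\xi_i^2g_i^2\le2K+(g^\top\xi)^2. \tag{12}
$$

*The momentum lag.* Let $\lambda_t=|g_t^\top(\theta_t-\xi_t)|$ and $a_k=\beta^k(1+k/\varepsilon^2)^{1/4}$. We have $D_{t,i}^2\le(1+k/\varepsilon^2)D_{t-k,i}^2$. By (9) and Cauchy–Schwarz, $\lambda_t\le\sum_{k\ge1}a_k\sqrt{q_tq_{t-k}}$, where $q_s=0$ for $s\le0$.

Put $A_k=\sum_{j\ge k}a_j$ and $B_t=2\sum_{k\ge1}A_kq_{t-k}$. Both $\lambda_t$ and $B_t$ are uniformly bounded, and

$$
4\lambda_t\le2\sum_{k\ge1}a_k(q_t+q_{t-k})=4A_1q_t+B_t-B_{t+1}.
$$

If $\|\theta_t\|>h$, then $g^\top\xi\ge-\lambda_t$, so $-2g^\top\xi\le4\lambda_t-2|g^\top\xi|$. In that case (11) gives

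$$
\Pi_t(Z_{t+1}-Z_t)\le B_t-B_{t+1}+\Big[(1+4A_1)q_t-2|g^\top\xi|-\frac K{2m_t}\Big]. \tag{13}
$$

*Boundedness.* For some constant $c>0$, we have $V\ge Z_t\Pi_{t-1}\ge cZ_tm_t$. By (12), either $K\ge Vq_t/4$ or $(g^\top\xi)^2\ge Vq_t/2$. Since $m_t\ge\varepsilon$ and $q_t\le\sqrt d$, it follows that

$$
\frac K{2m_t}\ge\frac{cZ_t}8q_t\qquad\text{or}\qquad|g^\top\xi|\ge\Big(\frac{c\varepsilon Z_t}{2\sqrt d}\Big)^{1/2}q_t.
$$

So the bracket in (13) is nonpositive once $Z_t$ exceeds a constant $Z^*$. There are now three cases.

- If $\|\theta_t\|>h$ and $Z_t>Z^*$, then $Z_{t+1}+B_{t+1}/\Pi_t\le Z_t+B_t/\Pi_{t-1}$.
- If $\|\theta_t\|>h$ and $Z_t\le Z^*$, then (13) bounds $Z_{t+1}$ by a constant.
- If $\|\theta_t\|\le h$, then $Z_{t+1}\le\varepsilon^{1-d}\|\xi_{t+1}\|^2$ is bounded by a constant.

Hence $Z_t\le C$ for all $t$, and $\xi_{t,i}^2\le Z_t\prod_{j\ne i}D_{t-1,j}=O(t^{(d-1)/2})$. Apply (4) to each coordinate, with step sizes $1/D_{t,i}$:

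$$
|S_{T,i}|\le2D_{T,i}\max_{t\le T+1}|\xi_{t,i}|=O(T^{(d+1)/4}).
$$

Since also $\|S_T\|\le T$, the upper bound follows. ∎

### B.3 Amplification by one coordinate

Let $N=\lfloor T/7\rfloor$, $M=\sqrt N$, and $\kappa=1/4000$, with $T$ large. The construction uses at most $7N$ nonzero gradients, so all accumulators stay below $3M$. Superscripts denote coordinates of the current vectors.

**Lemma B.1.** *Suppose $D^{(1)}\ge M$, $\xi^{(1)}=R\ge4\Lambda$, and coordinate $j\ne1$ has received only zero gradients. Let*

$$
M^{1/4}R\le Y\le\min\Big\{M,\ \frac R3\sqrt{M/\varepsilon}\Big\}.
$$

*Then there are $2N$ further gradients, supported on coordinates $1$ and $j$, with $\|g_t\|\le1$ and $g_t^\top\theta_t\ge0$, after which $\kappa Y/3\le\xi^{(1)}\le Y$.*

*Proof. First stage.* For $N$ rounds, use

$$
g=\frac R{4M}e_1-\frac{\varepsilon Y}Ne_j.
$$

Its norm is below one for large $M$. The coordinate $\xi^{(1)}$ stays in $[3R/4,R]$, so $\theta^{(1)}\ge R/2$. Since $Y\le M$, the accumulator $D^{(j)}$ stays in $[\varepsilon,\sqrt2\varepsilon]$. So $\xi^{(j)}$ increases from zero to a value in $[Y/\sqrt2,Y]$, and $0\le\theta^{(j)}\le Y$ throughout. Therefore $g^\top\theta\ge R^2/(8M)-\varepsilon Y^2/M^2>0$.

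*Second stage.* For $n=1,\dots,N$, let $x_n$ and $y_n$ be the values of $\theta^{(1)}$ and $\theta^{(j)}$ in round $n$ of this stage. Use

$$
g=\sigma_n\Big(e_1-\frac{x_n}{y_n}e_j\Big),\qquad\sigma_n=\frac{(-1)^n}2-\frac{\kappa Y}M.
$$

Then $g^\top\theta=0$ and $1/4\le|\sigma_n|\le3/4$.

The first coordinate evolves independently of $y_n$. Over $n-1$ rounds, the constant part of $\sigma$ raises $\xi^{(1)}$ by between $\kappa Y(n-1)/(3N)$ and $\kappa Y(n-1)/N$. The alternating part changes it by at most one, because $1/D^{(1)}$ is decreasing. With $X_n=R+\kappa Y(n-1)/N$, and using $\Lambda\le R/4$, we get

$$
X_n/3\le x_n\le2X_n.
$$

The final value of $\xi^{(1)}$ lies in $[\kappa Y/3,\,2R+\kappa Y]$, which is contained in $[\kappa Y/3,Y]$ for large $M$.

It remains to show that these gradients are defined and have norm at most one. We prove by induction that $y_n\in[Y/2,2Y]$. This holds for $n=1$ when $M$ is large. Suppose it holds for all $n\le m$. For these $n$,

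$$
\frac{X_n}{24Y}\le|g^{(j)}|\le\frac{3X_n}Y\le3(M^{-1/4}+\kappa)\le\frac12,
$$

so $\|g\|<1$. Let $H_n$ be the value of $D^{(j)}$ after round $n$. The mean of $X_1,\dots,X_n$ is at least $X_n/2$, so $H_n\ge\sqrt nX_n/(48Y)$. Therefore

$$
b_n:=\frac{x_n}{y_nH_n}\le\frac{192}{\sqrt n}.
$$

Round $n$ adds $\sigma_nb_n$ to $\xi^{(j)}$. The constant part of $\sigma$ lowers $\xi^{(j)}$ by a total of at most $384\kappa Y<Y/10$. For the alternating part, pairing consecutive terms gives

$$
\Big|\sum_{n\le m}(-1)^nb_n\Big|\le b_m+\sum_{n<m}|b_{n+1}-b_n|.
$$

Since $x_n,y_n\ge1$, changing the three factors of $b_n$ one at a time gives

$$
|b_{n+1}-b_n|\le b_{n+1}|x_{n+1}-x_n|+b_n|y_{n+1}-y_n|+b_n\log(H_{n+1}/H_n).
$$

The first two terms sum to $O(\log M)$, by Cauchy–Schwarz, (10), and $\sum_nb_n^2=O(\log M)$. The third sums to at most $192\log(3M/\varepsilon)$. Hence

$$
Y/\sqrt2-Y/10-O(\log M)\le y_{m+1}\le Y+O(\log M).
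$$

As $Y\ge M^{1/4}$, this interval lies in $[Y/2,2Y]$ for large $M$, which completes the induction. ∎

### B.4 Proof of the lower bound in Theorem 4.1

*Preparation.* Use $g=-e_1$ until $\xi^{(1)}\ge4\Lambda+1$. This takes a number of rounds independent of $T$. Then alternate $e_1,-e_1$ for $N$ rounds. Throughout, $\|\theta_t\|\le4\Lambda+2$. At the end, $D^{(1)}\ge M$ and $\xi^{(1)}\in[4\Lambda,4\Lambda+2]$.

*Amplification.* Let $k=\min\{d,3\}$. For $j=2,\dots,k$, apply Lemma B.1 with $Y=\min\{M,(R/3)\sqrt{M/\varepsilon}\}$. For $j=2$ we have $R\asymp1$ and $Y\asymp M^{1/2}$. For $j=3$ we have $R\asymp M^{1/2}$ and $Y\asymp M$. So the hypotheses hold for large $M$. We finish with $\xi^{(1)}=R\asymp M^{(k-1)/2}$, where $4\Lambda\le R\le M$.

*Return.* Use $g=e_1$ for $n=\lfloor RM/2\rfloor\le N$ rounds. Each lowers $\xi^{(1)}$ by at most $1/M$, so $\theta^{(1)}\ge R/2-\Lambda>0$ throughout. These rounds change the gradient sum by $ne_1$. Hence its norm is at least $n/2$ either just before or just after them. Stop at that time, and use zero gradients until round $T$. Then

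$$
\frac{\|S_T\|}T\ge\frac n{2T}\asymp T^{(k-3)/4}.
$$

Every gradient after the preparation satisfies $g_t^\top\theta_t\ge0$. By Lemma 3.1, the sequence comes from convex losses that are restorative with radius $4\Lambda+3\le7\Lambda\le h$. ∎

*Remark.* In the second stage of Lemma B.1, the loss from Lemma 3.1 is evaluated at its kink. To avoid this, add a sufficiently small positive constant to $g^{(j)}$ in that stage. By continuity over finitely many rounds, we still have $y_n>0$ and $\|g\|<1$, and the first coordinate is unchanged. Then $g^\top\theta>0$, so the lower bound holds for every choice of subgradients.
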